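# Offline RL with Logged Trajectories: Removing the Curse of Horizon under Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

Two basic assumptions in offline reinforcement learning (RL) are that the data covers every policy, with concentrability coefficient $C$, and that a small class contains the optimal Q-function. They are known to be insufficient for general datasets of transitions. In practice, however, data consists of whole trajectories, often logged with their action probabilities. Whether such data suffices for policy optimization has remained open, and existing guarantees are exponential in the horizon $H$ even when $C$ is constant.

We show that the answer has two parts. No learner is polynomial in $C$ and $H$ jointly: for $C\ge H^2$, the sample complexity is $C^{\Theta(\sqrt H)}$. Yet for every fixed $C$ and accuracy $\varepsilon$, it is *polynomial in $H$*. This needs no value functions, only a class that contains an optimal policy. For evaluating a sufficiently randomized policy, no function class is needed, and the sample complexity is $H^{\Theta(\log(1/\varepsilon))}$.

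The main step shows that an upper bound on the occupancies of all policies forces a horizon-independent *lower* bound on the occupancies of randomized policies. The degree of our polynomial is very large, and we prove that it must grow with $C$ and $1/\varepsilon$. Without logged action probabilities, exponentially many trajectories are needed even when $C=6$.

## 1 Introduction

Offline RL seeks a good policy from the records of an earlier one. The simplest method, importance sampling, reweights each recorded trajectory by its likelihood under a new policy. It needs no model of the environment, but its variance can be exponential in the horizon. This is known as the *curse of horizon* (Liu et al., 2018).

One can hope to do better when trajectories keep returning to the same states. The data may then cover every state that a new policy visits, although it covers almost none of that policy's trajectories. The concentrability coefficient $C$ measures this coverage. In a large state space, however, no state is seen twice, and a learner cannot tell which states behave alike. Efficient methods therefore assume a function class that supplies this information, such as one closed under Bellman backups.

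Chen and Jiang (2019) conjectured that a class that merely contains $Q^*$ is not enough. Foster et al. (2022) proved this for data that does not consist of complete trajectories, and left the trajectory case open. Jia et al. (2024) gave a negative answer for *evaluating* one deterministic policy when only that policy is covered. This leaves the question in its original form:

*If trajectory data covers all policies, how many trajectories are needed to find a near-optimal policy under realizability alone?*

We first show that no bound is polynomial in all parameters, which proves the conjecture for trajectory data. Our main result is that the horizon alone is not the obstacle. With logged action probabilities and returns in $[0,1]$, it suffices to have $(CH)^{K(C,\varepsilon)}\log|\Pi|$ trajectories, for any class $\Pi$ that contains an optimal policy. The exponent does not depend on $H$ or on the number of states.

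To prove this, we interpolate between the behavior policy and a candidate, and treat the expected return as a polynomial in the interpolation parameter. Concentrability bounds this polynomial on a complex region that does not shrink with $H$. A fixed number of low-order coefficients therefore determines its value approximately, and importance sampling estimates those coefficients with polynomial variance. To our knowledge, this is the first polynomial-in-horizon guarantee from concentrability and realizability alone.

## 2 Related Work

**Offline RL under realizability.** Xie and Jiang (2021) obtain polynomial sample complexity from $Q^*$-realizability under pushforward concentrability, a stronger condition on individual transitions. Tkachuk et al. (2024) use trajectory data and ordinary concentrability, but require every policy's Q-function to be linear in known features. The lower bound of Jia et al. (2024) has a coefficient that grows polynomially with $H$. Our lower bounds borrow from that work, and from Foster et al. (2022), the device of hiding latent states behind random names.

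**Learning with a policy class.** Classical policy search requires a class that can approximate the greedy improvements of its own policies (Kakade and Langford, 2002). Krishnamurthy et al. (2025) and Li (2026) give lower bounds without that assumption when the learner has a reset distribution. Sekhari et al. (2021) extrapolate rewards in time, with an exponent depending on the rank of the transition matrix. We place no restriction on rank.

**Importance sampling and expansions.** Hu and Wager (2023) truncate importance weights under a mixing assumption. Tang et al. (2020) and Farias et al. (2022) expand the return around the behavior policy. Their expansions are controlled when the change is small relative to the inverse effective horizon or mixing time. We assume no mixing and allow large changes of policy.

**Branching programs and interpolation.** Our Lemma 5.2 is analogous to the weight lemma of Braverman et al. (2014) and the Fourier bounds of Reingold et al. (2013) for regular branching programs. Their bounds depend on the number of states, which is unbounded here. Extrapolating from a strip by a logarithmic change of variable is a standard technique (Barvinok, 2016).

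## 3 Preliminaries

We consider an MDP whose state space $\mathcal X$ is a disjoint union of finite layers $\mathcal X_1,\dots,\mathcal X_H$ of arbitrary size. The action set $\mathcal A$ is finite, with at least two elements. The joint law of the reward $r_h$ and next state depends on $(x_h,a_h)$. We write $P$ for the transition kernel and $r(x,a)$ for the mean reward. Rewards are nonnegative, and the return $G=\sum_h r_h$ is always at most $1$, as is usual when isolating the effect of the horizon (Jiang and Agarwal, 2018).

Policies are Markov and may be randomized. A policy $\pi$ has expected return $J(\pi)$, and visits $x$ and $(x,a)$ with probabilities $d^\pi(x)$ and $d^\pi(x,a)$. With $\Delta(x,a)=V^*(x)-Q^*(x,a)\ge0$, telescoping gives
$$\mathsf{SubOpt}(\pi):=\max_{\pi'}J(\pi')-J(\pi)=\sum_{x,a}d^\pi(x,a)\Delta(x,a).\tag{1}$$

The dataset contains $N$ independent episodes of a behavior policy $\beta$, whose occupancy is $\mu=d^\beta$. Unless stated otherwise, it includes the *propensities* $\beta(a_h|x_h)$.

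**Assumption 3.1 (Concentrability).** For a known $C$, we have $d^\pi(x,a)\le C\mu(x,a)$ for all $\pi,x,a$.

States with $\mu(x)=0$ are unreachable, and we delete them. Summing over actions, and separately considering a policy that follows $\beta$ and then plays $a$, gives
$$d^\pi(x)\le C\mu(x),\qquad \beta(a|x)\ge 1/C,\qquad C\ge2.\tag{2}$$

**Realizability.** A finite class $\mathcal F$ of $[0,1]$-valued functions is *value realizable* if $Q^*\in\mathcal F$. For a finite policy class $\Pi$, let
$$\varepsilon_\Pi=\min_{\pi\in\Pi}\sum_{x,a}\mu(x)\pi(a|x)\Delta(x,a).$$
The class is *policy realizable* if $\varepsilon_\Pi=0$, meaning that some member acts optimally in every state. This is the weaker assumption, since the greedy policies of a value realizable class satisfy it.

**Notation.** We write $\pi^\eta=(1-\eta)\pi+\eta\beta$ for $\eta\in(0,1)$. Every policy that is pointwise at least $\eta\beta$ has this form. Throughout, $\varepsilon,\delta\in(0,1/2]$.

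## 4 Showing the Limits of Trajectory Data

We begin with three lower bounds, which determine what form a positive result can take. Each concerns learners that achieve $\mathsf{SubOpt}\le\varepsilon$ with probability at least $2/3$ on every instance with the stated parameters.

**Theorem 4.1 (Lower bounds).** For all sufficiently large $H$:

- **(a)** Without propensities, $e^{\Omega(H)}$ episodes are necessary for $C=6$, $\varepsilon=1/500$, and a value realizable class of size two.
- **(b)** With propensities, $C^{\Omega(\sqrt H)}$ episodes are necessary for any $C\ge H^2$, $\varepsilon=1/20$, and a value realizable class of size two.
- **(c)** Let $1\le \ell\le H-2$. With propensities, $\frac12\binom{H-2}{\ell}$ episodes are necessary for $C=16$, $\varepsilon=1/(20\ell)$, and a policy realizable class of size two. The same number is necessary to estimate $J(\pi^{1/2})$, for a given $\pi$, within $2^{-\ell}/(16\ell)$ with probability $2/3$.

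All proofs are in Appendix A. Part (b) proves the conjecture of Chen and Jiang for trajectory data. Part (a) shows that propensities matter even when a value function is available, an effect reminiscent of Robins and Ritov (1997). The theorem leaves room for a learner that uses propensities and is polynomial in $H$, with a degree depending on $C$ and $\varepsilon$.

## 5 Analyzing When the Cost of the Horizon Is Polynomial

We now show that such a learner exists. We first derive two structural consequences of concentrability, and then state the guarantees.

### 5.1 Bounding Occupancies from Below

Assumption 3.1 says that no policy visits a state much more often than $\beta$ does. One might still expect a policy to avoid a state with overwhelming probability, by applying a small bias over many steps. This cannot happen.

**Lemma 5.1 (Reverse coverage).** Under Assumption 3.1, every policy with $\pi\ge\eta\beta$ satisfies
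$$d^\pi(x)\ \ge\ \Big(\frac{\eta}{2C^2}\Big)^{3C}\mu(x)\qquad\text{for all }x.$$

Intuitively, if one policy drains a set of states, then moving the occupancy in the opposite direction fills that set. A severely drained set can be filled repeatedly, until concentrability is violated.

The exponential dependence on $C$ is necessary. Consider a path of $n$ points with a uniform start and uniformly chosen left and right moves, where a move off either end stays in place. Then $C\le 2n$, but a policy that moves left with probability $\eta/2$ has limiting mass at most $\eta^{n-1}$ at the left end.

Next, fix any policy $\pi$, and define
$$u_h=\frac{\pi(a_h|x_h)}{\beta(a_h|x_h)}-1,\qquad F_\pi(z)=\mathbb E_\beta\Big[G\prod_{h=1}^H(1+zu_h)\Big].\tag{3}$$
This is a polynomial in $z$. For $z\in[0,1]$, importance sampling shows that it equals the expected return of $\beta+z(\pi-\beta)$. In particular, $F_\pi(1-\eta)=J(\pi^\eta)$.

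**Lemma 5.2 (A horizon-independent complex bound).** Let $w=(\eta/(4C^2))^{3C+1}$. Under Assumption 3.1, $|F_\pi(z)|\le4C^2$ for every complex $z$ within distance $w$ of $[0,1-\eta]$.

### 5.2 Sample Complexity Guarantees

Lemma 5.2 lets us extrapolate from $z=0$ to $z=1-\eta$. Algorithm 1, given in the next section, does so.

**Theorem 5.1 (Evaluation without function approximation).** Let Assumption 3.1 hold, and let $\Pi$ be any finite policy class. There is an integer
$$D\le \exp\big((C/\eta)^{O(C)}\big)\ln(2/\varepsilon),$$
depending only on $C,\eta,\varepsilon$, such that the following holds. If
$$N\ge 8(1+CH)^{2D}\varepsilon^{-2}\ln(2|\Pi|/\delta),$$
then with probability at least $1-\delta$, Algorithm 1 estimates $J(\pi^\eta)$ within $\varepsilon$ for all $\pi\in\Pi$.

Take any fixed $C\ge16$ and $\eta\le1/2$. By Theorem 4.1(c), the optimal exponent of $H$ for evaluation is then $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.

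For optimization, we show that mixing an optimal policy with $\beta$ loses at most $C\eta$, whatever the horizon. This gives our main result.

**Theorem 5.2 (Optimization with a policy class).** Under Assumption 3.1, there is an exponent $K(C,\varepsilon)\le\exp\big((C/\varepsilon)^{O(C)}\big)$ such that
$$N\ge (CH)^{K(C,\varepsilon)}\ln(|\Pi|/\delta)$$
episodes suffice to find, with probability at least $1-\delta$, a policy with
$$\mathsf{SubOpt}(\hat\pi)\le\varepsilon+C\varepsilon_\Pi.$$
In particular, $\hat\pi$ is $\varepsilon$-optimal under either form of realizability.

When $C$ is large and a value class is available, a different algorithm matches Theorem 4.1(b).

**Theorem 5.3 (Large concentrability).** Under Assumption 3.1 and value realizability, $C^{O(\sqrt H)}\varepsilon^{-2}\ln(|\mathcal F|/\delta)$ episodes suffice to find an $\varepsilon$-optimal policy with probability at least $1-\delta$.

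## 6 An Approach Based on Low-Order Importance Weights

Let $e_k(u)$ be the $k$-th elementary symmetric polynomial in $u_1,\dots,u_H$, with $e_0=1$ and $e_k=0$ for $k>H$. The ordinary importance weight for $\pi^\eta$ is $\sum_k(1-\eta)^ke_k(u)$. We keep only its low-order terms and shrink their coefficients. With $w$ as in Lemma 5.2, set
$$\varphi(s)=-\frac w2\ln(1-s),\qquad q=e^{-2(1-\eta)/w},\qquad D=\Big\lceil\frac2q\ln\frac{16C^2}{q\varepsilon}\Big\rceil,$$
$$\gamma_k=\sum_{j=0}^D(1-q)^j\,[s^j]\varphi(s)^k,\tag{4}$$
where $[s^j]$ extracts a Taylor coefficient.

> **Algorithm 1: Low-order importance sampling**
>
> **Input:** episodes with propensities, class $\Pi$, parameters $C,\eta,\varepsilon$.
>
> 1. Compute $\gamma_0,\dots,\gamma_D$ from (4).
> 2. For each $\pi\in\Pi$, let $\hat J(\pi^\eta)$ be the average over episodes of $G\sum_{k=0}^D\gamma_ke_k(u)$.
> 3. Return the estimates, and the policy $\pi^\eta$ with the largest estimate.

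The algorithm reads only probability ratios and returns, so it need not observe the state. Suppose, for example, that the agent sees observation histories, and that an unknown summary of the history determines the law of the reward and next summary under each action. If $\beta$ and all policies in $\Pi$ depend only on that summary, Theorems 5.1 and 5.2 apply with the concentrability of the MDP over summaries. The summary never has to be learned.

## 7 Discussion

With logged trajectories, concentrability and realizability do not give a fully polynomial sample bound, but they do remove the exponential dependence on the horizon.

The positive result is statistical, and its exponent is far too large for practical use. We have not determined the best exponent for optimization. Theorem 4.1 gives only $K(C,1/20)=\Omega(C^{1/4})$ and $K(16,\varepsilon)=\Omega(1/\varepsilon)$. The normalization also matters: for per-step rewards in $[0,1]$, the error we guarantee is $\varepsilon H$. Narrowing the gap in the exponent, particularly when a value class is available, remains open.

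## A Proofs

### A.1 Proof of Theorem 4.1

#### A.1.1 Technical Lemma

A *pair of gadgets* consists of two MDPs of horizon at most $H-1$ with the same states, the same two actions, and the same behavior policy. Each state has a *label*, which includes its layer. The *record* of an episode lists its labels, actions and rewards.

**Lemma A.1.** Suppose that both gadgets have concentrability at most $C_0$, that their optimal values differ by at least $5\varepsilon$, and that the laws of $N$ records have total variation distance less than $1/3$. Then there is a family of instances with concentrability at most $2C_0$ on which no learner succeeds from $N$ episodes without propensities. If $\beta$ depends only on labels, this also holds with propensities.

If $Q^*$ depends only on labels and actions in each gadget, one value class of size two is realizable throughout the family. The same holds for a policy class if, in each gadget, some policy that is optimal in every state depends only on labels.

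*Proof.* Add a root at which $\beta$ is uniform. One action enters the gadget. The other pays the average of the two optimal values and enters a reward-free chain, on which $\beta$ is uniform. This chain also pads the horizon to $H$. Concentrability is now at most $2C_0$.

A policy that takes the wrong root action with probability at least $1/2$ loses at least $5\varepsilon/4$. A successful learner therefore identifies the gadget with probability $2/3$, which requires total variation distance at least $1/3$.

It remains to hide the states. Give each label $M$ names, and split them uniformly at random into equal blocks, one for each state with that label. On entering a state, the MDP displays a uniformly random name from its block. For each split, this is a fully observed MDP over names, with the same optimal values.

Any policy over names has the same latent state occupancies as its average over blocks. The original assumption, applied to a policy that follows this average and then plays $a$, shows that concentrability is unchanged.

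As $M\to\infty$, no name repeats in the dataset with probability $1-o(1)$. On that event, after averaging over the split, the names are uniformly distributed among distinct names with the given labels. The dataset is thus within $o(1)$ of a randomization of the records that is the same for both gadgets. Taking $M$ large proves the lower bound. The classes consist of the optimal Q-functions, or optimal policies, of the two rooted MDPs. ∎

#### A.1.2 Part (a)

**Construction.** Let $n=H-2$. The gadgets have $n$ ordinary steps and one final step. A state is a pair $(m,b)$ with label $m$, and initially $m=\lfloor n/12\rfloor$. The sign $b$ is drawn afresh at each step, with $\Pr(b=1)=1/3$. The behavior policy plays action $0$ with probability $2/3$ if $b=1$, and with probability $1/3$ otherwise.

If $m>0$, it changes by a sign $\xi$ with mean $b/2$, regardless of the action. The value $m=0$ is absorbing. Since actions do not affect states, $C_0=3$.

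Under $\beta$, the means $\bar b_a=\mathbb E[b|a]$ are $\bar b_0=0$ and $\bar b_1=-3/5$. As $\xi$ is binary,
$$\mathbb E[b|a,\xi]=\bar b_a+c_a(\xi-\bar b_a/2),\qquad c_a=\frac{(1-\bar b_a^2)/2}{1-\bar b_a^2/4}\in[0,1/2].$$

Each ordinary step pays either $0$ or $1/(2n)$, with conditional mean $(2+y)/(8n)$. In the first gadget, $y=0$ and the final step pays nothing. In the second, the final step pays $m/(8n)$, and
$$y=-\mathbf 1\{m>0\}\,\frac{b-\mathbb E[b|a,\xi]}{2-c_a}\in[-2,2].$$
Returns are at most $1$.

**Values.** In the first gadget, $Q^*$ depends only on the layer. In the second, for $m>0$,
$$\mathbb E[y|b,a]=-(b-\bar b_a)/2,\qquad\text{so}\qquad \mathbb E[y+\xi|b,a]=\bar b_a/2.$$
The last quantity does not depend on $b$, and its maximum over $a$ is zero. Backward induction shows that $Q^*$ depends only on labels and actions, and that $V^*$ exceeds its value in the first gadget by $m/(8n)$. The initial values differ by at least $1/100$ for large $n$.

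**Records.** Since $\mathbb E[y|a,\xi]=0$ and the signs $b$ are independent, records have the same law before the final reward. That reward differs only if $m$ has not reached zero. Because $\mathbb E\xi=-1/6$, Hoeffding's inequality bounds this probability by $e^{-n/288}$. Lemma A.1 applies for $N\le e^{n/288}/4$. ∎

#### A.1.3 Part (b)

Set
$$k=\lfloor\sqrt H\rfloor-1,\quad L=\lfloor C^{1/10}\rfloor,\quad p=1/k^2,\quad \theta=1/(4k),\quad p_j=pL^{-j}.$$

**A one-bit MDP.** There are $k$ rounds, each consisting of $k$ control steps and then one noise step. At a control step, *stay* keeps the bit $s$ and pays $p/2$, while *reset* pays nothing and redraws $s$ from $\mathrm{Bernoulli}(p)$. A noise step flips $s$ with probability $\theta$. A final step pays $s/2$, so returns are at most $1$.

The value of always staying has the form $v_h+\kappa_hs/2$, with $1\ge\kappa_h\ge(1-2\theta)^k\ge1/2$. A reset forfeits $p/2$ and gains at most $p/2$, so staying is optimal. The optimal values from $s=1$ and $s=0$ differ by at least $1/4$.

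**Construction.** A label is a pair of bits $(s_1,s_2)$. A disagreeing pair may also carry a hidden mark. Both gadgets start at $(1,0)$, marked, and $\beta$ stays with probability $1/L$ at every step. Gadget $i$ evolves as follows.

- Staying at a control step changes nothing.
- A reset in round $j$ produces $(1,0)$, $(0,1)$ and $(1,1)$ with probabilities $p_j$, $p_j$ and $p-p_j$, and otherwise produces $(0,0)$. A disagreeing result is marked with probability $\theta/(1-\theta)$.
- At a noise step, $s_i$ flips with probability $\theta$. If the pair agreed or was marked, the other bit is then set equal to $s_i$. Otherwise the other bit is unchanged. A pair that still disagrees becomes marked.

Rewards are those of the one-bit MDP with $s=s_i$. In gadget $i$, this bit follows the one-bit MDP exactly. Hence $Q^*$ depends only on labels and actions, and the optimal values differ by at least $1/4$.

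**Concentrability.** Consider a layer immediately after a step of round $j$. The latest control step was a reset with probability at least $1/2$ under $\beta$. Each agreeing state therefore has mass at least $p/8$, and each reachable disagreeing state has mass at least $p_j\theta/2$.

Marked pairs do not survive a noise step. Thus, under any policy and for $j\ge2$, a disagreement must come from a reset in round $j-1$ or $j$. Its probability is at most $2k(p_{j-1}+p_j)\le2k^2Lp_j$. The bound $2k^2Lp_j$ holds trivially for $j=1$.

State ratios are therefore at most $16k^3L$, and $C_0\le16k^3L^2$. Since $C\ge H^2$, we have $2C_0\le32C^{19/20}\le C$ for large $H$.

**Records.** If a round contains a reset and reaches its noise step in disagreement, then, given the record so far, the pair is marked with probability $\theta/(1-\theta)$. In either gadget, only the first bit then flips with probability $\theta$, only the second with probability $\theta$, and neither flips otherwise.

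Records can therefore be coupled unless some round has no reset or the final bits disagree. These events have total probability at most $kL^{-k}+2kp_k\le2kL^{-k}$. Lemma A.1 applies for $N\le L^k/(8k)=C^{\Omega(\sqrt H)}$. ∎

#### A.1.4 Part (c)

**Construction.** Let $n=H-2$. Actions are $\pm1$, the behavior policy is uniform, and labels reveal only the layer. The state holds a uniformly random $\ell$-subset $S\subseteq[n]$, drawn anew in each episode, and two signs $b,c$, initially $1$.

At the $i$-th time in $S$, the sign $b$ is multiplied by the action, and $c$ is replaced by the action with probability $1/i$. The only reward is at step $n+1$. It is Bernoulli with mean
$$\frac12+\frac c8\pm\frac b{8\ell},$$
where the sign distinguishes the gadgets. Given $S$, every reachable pair $(b,c)$ has probability at least $1/4$ under $\beta$, so $C_0\le8$.

**Values.** Each action at a time in $S$ supplies the final $c$ with probability $1/\ell$. Changing it from $1$ to $-1$ loses $1/(4\ell)$ through $c$, and gains at most that much through $b$. Always playing $1$ is therefore optimal in every state, and the optimal values differ by $1/(4\ell)$.

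**Records.** Given the actions, the two reward means lie in $[1/4,3/4]$ and differ by $g(a)/(4\ell)$, where $g(a)=\mathbb E_S\prod_{h\in S}a_h$. Orthogonality of parities gives $\mathbb Eg^2=\binom n\ell^{-1}$.

The KL divergence between Bernoulli laws with means $t,t'$ is at most $(t-t')^2/(t'(1-t'))$. The divergence per record is thus at most $\frac13\binom n\ell^{-1}$. For $N\le\frac12\binom n\ell$, Pinsker's inequality gives total variation at most $1/\sqrt{12}<1/3$, and Lemma A.1 applies.

Finally, let $\pi$ enter the gadget and always play $1$. The two values of $J(\pi^{1/2})$ differ by $3\cdot2^{-\ell}/(16\ell)$. An estimate with the stated accuracy would also identify the gadget. ∎

### A.2 Proof of Lemma 5.1

Call $\nu:\mathcal X\times\mathcal A\to\mathbb R$ a *flow* if $\nu(x):=\sum_a\nu(x,a)$ equals the initial distribution on $\mathcal X_1$ and, on later layers,
$$\nu(x')=\sum_{x,a}\nu(x,a)P(x'|x,a).$$
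Affine combinations of flows are flows. A nonnegative flow is the occupancy of the policy $\nu(x,a)/\nu(x)$, defined arbitrarily where $\nu(x)=0$.

Let $\theta=\eta/(2C^2)$, and define the decreasing sets
$$B_j=\{x:d^\pi(x)<\theta^j\mu(x)\},\qquad j\ge0.$$

**Claim.** If $B_j\neq\emptyset$, there are a policy $\sigma$ and a number $R\ge1$ such that
$$d^\sigma\ge R\mu\ \text{ on }B_j\times\mathcal A,\qquad C/R\le C-j/3.$$

Concentrability gives $R\le C$, so the claim forces $j\le3C-3$. Hence $B_{\lfloor3C\rfloor}$ is empty, which proves the lemma.

We prove the claim by induction. For $j=0$, take $\sigma=\beta$ and $R=1$. Now suppose that $B_{j+1}\ne\emptyset$, and take $\sigma,R$ for $B_j$. Let $\sigma'$ follow $\pi$ on $B_j$ and $\sigma$ elsewhere.

**Step 1: $\sigma'$ drains $B_{j+1}$.** With $\Lambda=C/(\eta\theta^j)\ge1$, we show that
$$d^{\sigma'}(x,a)\le\Lambda\, d^\pi(x,a)\qquad\text{for all }x,a.$$
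Outside $B_j$, this follows from $d^\pi(x,a)\ge\eta\theta^j\mu(x,a)$ and concentrability.

Inside $B_j$, use induction over layers. The inequality on the preceding layer, or the common initial distribution, gives $d^{\sigma'}(x)\le\Lambda d^\pi(x)$. Both policies use the same action probabilities at $x$, so the inequality extends to $(x,a)$.

For $x\in B_{j+1}$, it follows from (2) that
$$d^{\sigma'}(x,a)\le\Lambda\theta^{j+1}\mu(x)\le C\Lambda\theta^{j+1}\mu(x,a)=\tfrac12\mu(x,a).\tag{5}$$

**Step 2: moving away from $\sigma'$ gives a policy.** Let $t=R/C$, and consider the flow
$$\nu=(1+t)d^\sigma-t\,d^{\sigma'}.$$
On $B_j\times\mathcal A$, we have $\nu\ge((1+t)R-tC)\mu\ge0$.

Outside $B_j$, the two policies coincide, so $\nu(x,a)=\nu(x)\sigma(a|x)$. Moreover, $\nu(x)\ge0$ on the first layer, and on any layer for which the preceding layer of $\nu$ is nonnegative. Induction over layers gives $\nu\ge0$ everywhere. Thus $\nu$ is the occupancy of a policy.

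**Step 3: this policy fills $B_{j+1}$.** By (5) and $R\ge1$, on $B_{j+1}\times\mathcal A$ we have
$$\nu\ge\big((1+t)R-tR/2\big)\mu=R'\mu,\qquad R'=R\Big(1+\frac R{2C}\Big).$$
Writing $Y=C/R\ge1$, we obtain
$$\frac C{R'}=Y-\frac{Y}{2Y+1}\le Y-\frac13.$$
This completes the induction. ∎

### A.3 Proof of Lemma 5.2

Fix $\lambda\in[0,1-\eta]$. Let $g=\pi-\beta$ and $\sigma=\beta+\lambda g$. Then $\sigma\ge\eta\beta$, and $|g|\le1\le C\beta$ by (2).

**A linear identity.** For any $\xi:\mathcal X\to\mathbb C$, run the occupancy recursion with action weights $\sigma(a|x)+\xi(x)g(a|x)$. Write the resulting state weights as $\mu(x)\rho_\xi(x)$. When the action weights form a policy, $0\le\rho_\xi\le C$.

Define a linear operator $T$ on functions of the state by setting $T\psi=0$ on $\mathcal X_1$ and
$$\mu(x')(T\psi)(x')=\sum_{x,a}\mu(x)\big[(T\psi)(x)\sigma(a|x)+\psi(x)g(a|x)\big]P(x'|x,a).$$
Subtracting the recursions for $\rho_\xi$ and $\rho_0$ gives
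$$\rho_\xi-\rho_0=T(\xi\rho_\xi).\tag{6}$$

**Bounding $T$.** Set
$$m=\Big(\frac{\eta}{4C^2}\Big)^{3C},\qquad t=\frac{\eta m}{2C}.$$
Given a real $\psi$ with $\|\psi\|_\infty\le1$, define $\xi(x)=t\psi(x)/\rho_\xi(x)$ layer by layer. This is not circular, because $\rho_\xi$ on a layer depends only on earlier values of $\xi$.

We check inductively that the denominator is positive and that $|\xi|\le\eta/(2C)$. If this holds before layer $h$, then on those layers $\sigma+\xi g$ is a policy and is at least $(\eta/2)\beta$. Extend it by $\beta$ on the remaining layers. Lemma 5.1 gives $\rho_\xi\ge m$ on layer $h$, so $|\xi|\le t/m=\eta/(2C)$ there too.

Identity (6) now reads $tT\psi=\rho_\xi-\rho_0$. Both ratios lie in $[0,C]$, so $\|T\psi\|_\infty\le C/t$. Thus the real matrix $T$ has absolute row sums at most
$$\frac Ct=\frac{2C^2}{\eta m}=\frac1{2w}.$$
The same operator bound therefore holds for complex inputs.

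**Complex perturbations.** Let $\xi$ be a complex constant $\zeta$ with $|\zeta|\le w$. By (6),
$$\|\rho_\zeta\|_\infty\le C+\tfrac12\|\rho_\zeta\|_\infty,$$
so $\|\rho_\zeta\|_\infty\le2C$. We also have
$$F_\pi(\lambda+\zeta)=\sum_{x,a}\mu(x)\rho_\zeta(x)\big(\sigma(a|x)+\zeta g(a|x)\big)r(x,a),$$
because both sides are polynomials in $\zeta$ that agree whenever $\lambda+\zeta\in[0,1]$. Finally, $|\sigma+\zeta g|\le2\le2C\beta$ and $r\ge0$, so
$$|F_\pi(\lambda+\zeta)|\le4C^2J(\beta)\le4C^2.\qquad∎$$

### A.4 Proof of Theorem 5.1

**Bias.** For $|s|\le1-q/2$, the number $1-s$ has positive real part and modulus in $[q/2,2]$. Therefore
$$-\frac w2\ln2\le\operatorname{Re}\varphi(s)\le1-\eta+\frac w2\ln2,\qquad|\operatorname{Im}\varphi(s)|\le0.8w.$$
Thus $\varphi(s)$ lies within $w$ of $[0,1-\eta]$.

Write $F_\pi(\varphi(s))=\sum_jb_js^j$. Lemma 5.2 and Cauchy's estimate give $|b_j|\le4C^2(1-q/2)^{-j}$. Since $\varphi(1-q)=1-\eta$ and $1-q\le(1-q/2)^2$,
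$$\Big|J(\pi^\eta)-\sum_{j\le D}b_j(1-q)^j\Big|\le4C^2\sum_{j>D}(1-q/2)^j\le\frac{8C^2}qe^{-qD/2}\le\frac\varepsilon2.$$

By (3), $F_\pi(z)=\sum_kc_kz^k$ with $c_k=\mathbb E_\beta[Ge_k(u)]$. As $\varphi(0)=0$, only terms with $k\le D$ contribute to $b_0,\dots,b_D$. Hence
$$\sum_{j\le D}b_j(1-q)^j=\sum_{k\le D}\gamma_kc_k=\mathbb E\hat J(\pi^\eta).$$

**Concentration.** The Taylor coefficients of $\varphi$ are nonnegative, so $0\le\gamma_k\le\varphi(1-q)^k\le1$. By (2), $|u_h|\le C$. Each episode therefore contributes a term of magnitude at most
$$\sum_{k\le D}(CH)^k\le(1+CH)^D.$$
For the stated $N$, Hoeffding's inequality and a union bound make all sampling errors at most $\varepsilon/2$ with probability at least $1-\delta$. The bound on $D$ follows from $1/q\le e^{2/w}$. ∎

### A.5 Proof of Theorem 5.2

Let $\pi\in\Pi$ attain $\varepsilon_\Pi$. By (1), (2) and $\Delta\ge0$,
$$\begin{aligned}\mathsf{SubOpt}(\pi^\eta)&\le C\sum_{x,a}\mu(x)\big[(1-\eta)\pi(a|x)+\eta\beta(a|x)\big]\Delta(x,a)\\&\le C\varepsilon_\Pi+C\eta\,\mathsf{SubOpt}(\beta)\ \le\ C\varepsilon_\Pi+C\eta.\end{aligned}$$

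Run Algorithm 1 with $\eta=\varepsilon/(2C)$ and accuracy $\varepsilon/4$. On the event of Theorem 5.1, its output has value at least $J(\pi^\eta)-\varepsilon/2$, which gives the claimed suboptimality. The sample size has the stated form with $K=O(D+\ln(1/\varepsilon))$. ∎

### A.6 Proof of Theorem 5.3

We compare candidates in pairs, following Xie and Jiang (2021), but over blocks of $k=\lceil\sqrt H\rceil$ steps. For $f\in\mathcal F$, let $\pi_f$ be a greedy policy and $V_f(x)=\max_af(x,a)$, with $V_f=0$ after step $H$.

**Tests.** For $h\le H$, let $t=\min(h+k,H+1)$. For $f,g\in\mathcal F$ and $p\in\{f,g\}$, define
$$E_h(p;f,g)=\mathbb E\Big[\mathbf 1\{V_f(x_h)>V_g(x_h)\}\Big(\sum_{i=h}^{t-1}r_i+V_p(x_t)-V_p(x_h)\Big)\Big],$$
$$E'_h(f)=\mathbb E\big[r_h+V_f(x_{h+1})-V_f(x_h)\big].$$
Both expectations follow $\beta$ before step $h$ and $\pi_f$ from step $h$ on. Their importance weights are at most $C^k$. Hence $O(C^{2k}\alpha^{-2}\ln(H|\mathcal F|/\delta))$ episodes estimate all of them within $\alpha$, with probability at least $1-\delta$. Assume this event.

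Retain $p$ if, for all $h$ and $g$,
$$\hat E_h(p;p,g)\ge-\alpha,\qquad\hat E_h(p;g,p)\le\alpha,\qquad\hat E'_h(p)\ge-\alpha.$$
The Bellman optimality equation shows that $Q^*$ is retained. Output $\pi_f$ for any retained $f$.

**Guarantee.** Suppose that $f$ and $g$ are retained, and let $U=V_f-V_g$. Subtracting their tests gives
$$\mathbb E\big[\mathbf 1\{U(x_h)>0\}(U(x_t)-U(x_h))\big]\ge-4\alpha.$$
Writing $U_+=\max(U,0)$, concentrability yields
$$\mathbb E_\beta U_+(x_h)\le4\alpha+C\,\mathbb E_\beta U_+(x_t).$$
At most $k$ iterations reach step $H+1$, so $\mathbb E_\beta U_+(x_h)\le4\alpha C^k$ for every $h$.

Apply this to the pairs $(f,Q^*)$ and $(Q^*,f)$. With expectations as in $E'_h(f)$,
$$\begin{aligned}\mathbb E\,\Delta(x_h,\pi_f(x_h))&=-E'_h(f)+\mathbb E(V^*-V_f)(x_h)+\mathbb E(V_f-V^*)(x_{h+1})\\&\le2\alpha+4\alpha C^k+4\alpha C^{k+1}.\end{aligned}$$
By (1) and (2), $\mathsf{SubOpt}(\pi_f)\le10H\alpha C^{k+2}$. Take $\alpha=\varepsilon/(10HC^{k+2})$. Since $C\ge2$, the polynomial factors in $H$ are absorbed into $C^{O(\sqrt H)}$. ∎
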